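\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{The Roots of a Functional Autoregression Without Tuning:\\ Minimax Rates and Confidence Intervals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistence and the cycles of a functional autoregression are given by the nonzero eigenvalues, or roots, of its operator $\Psi$. Estimating $\Psi$ is ill-posed, and rates for it rest on a tuning parameter and an unverifiable source condition. We show that the roots need neither. Take the Tikhonov estimator $\wh C_1(\wh C_0+\alpha I)^{-1}$ with $\alpha=\tr(\wh C_0)/n$. For Hilbert--Schmidt $\Psi$, under moment conditions and a polynomial upper bound on the covariance eigenvalues, it recovers every simple root $\mu$ and its eigenfunction at rate $n^{-1/2+o(1)}$. The studentized root is asymptotically standard normal with no bias correction. Under a source condition of any order $\beta>0$, the same estimator attains the minimax rate, which is
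\[
n^{-1/2}(\log n)^{\kappa},\qquad \kappa=\frac{\log(1/|\mu|)}{\log(1+2\beta)} .
\]
When the regularization bias may vanish arbitrarily slowly, the minimax rate is $n^{-1/2}|\mu|^{-(1+o(1))\log n/\log\log n}$, and the estimator attains this rate too. The reason is that stationarity forces the eigenfunctions of $\Psi$ to be regular even when $\Psi$ is not.
\end{abstract}

\section{Introduction}

\subsection{The dynamics of a FAR(1) process}

The functional autoregression of order one,
\begin{equation}\label{eq:far}
X_t=\Psi X_{t-1}+\varepsilon_t ,
\end{equation}
is the basic model for a time series of curves \citep{Bosq}. As for a vector autoregression, its qualitative behavior is read from the eigenvalues of the autoregressive operator. If $\Psi r=\mu r$, a shock of shape $r$ has become $\mu^jr$ after $j$ periods. The modulus of $\mu$ gives the half-life of the shock, and the argument gives the frequency of a cycle. The largest modulus governs stationarity and the decay of predictability with the horizon. We call a nonzero eigenvalue $\mu$ a \emph{root} and $r$ its \emph{mode}, to distinguish them from the eigenelements of the covariance operator.

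\subsection{The regularization problem for roots}

The operator solves $C_1=\Psi C_0$, where $C_0$ and $C_1$ are the autocovariances at lags zero and one. Since $C_0$ is compact, the equation has to be regularized, usually by keeping a few principal components \citep{Aue}. \citet{Zhao} documented how strongly the results depend on this truncation and advocated the continuous alternative
\[
\wh\Psi_\alpha=\wh C_1(\wh C_0+\alpha I)^{-1}.
\]
Under the source condition $\Psi=FC_0^\beta$, and with $\alpha$ tuned to $\beta$, Zhao obtained the Hilbert--Schmidt rate $n^{-\beta/(2\beta+2)}$ for $\beta\le1$, which is $n^{-1/4}$ at best. That paper points out that the source condition cannot be checked, and leaves adaptation and confidence statements open.

A bound on the operator error transfers to simple roots by perturbation theory, together with its slow rate and its hypotheses. We ask whether the roots really share the ill-posedness of the operator. They retain only a trace of it, whose size we determine.

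\subsection{A tuning-free alternative}

We use $\wh\Psi_\alpha$ with $\alpha=\tr(\wh C_0)/n$, far below the range $\alpha\ge n^{-1/2}$ of Zhao's analysis. There are three results.

First, the spectrum of this estimator converges to that of $\Psi$, with no spurious roots. Each simple root $\mu$ and its mode are estimated at the rate
\begin{equation}\label{eq:rate0}
n^{-1/2}\,|\mu|^{-(1+o(1))\log n/\log\log n}=n^{-1/2+o(1)} .
\end{equation}
This needs no source condition, no symmetry of $\Psi$, and no spacing or lower bound for the eigenvalues of $C_0$. If a source condition of order $\beta$ happens to hold, the rate improves to
\begin{equation}\label{eq:ratebeta}
n^{-1/2}(\log n)^{\kappa},\qquad \kappa=\frac{\log(1/|\mu|)}{\log(1+2\beta)} ,
\end{equation}
with no saturation in $\beta$. For $|\mu|=0.85$ and $\beta=1$, for example, $\kappa\approx0.15$.

Second, the estimated root is asymptotically normal around the true root, with an explicit standard error. This gives confidence intervals for persistence, again without a source condition.

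Third, \eqref{eq:rate0} and \eqref{eq:ratebeta} are the minimax rates. The latter is exact up to a constant factor. In particular, no source condition of finite order permits uniform $\sqrt n$-consistency.

Two facts drive the upper bounds. Stationarity implies $\Psi C_0\Psi^*\le C_0$, and iterating this inequality places every mode almost in the range of $C_0^{1/2}$. This controls the first-order error. The fit also uses a large effective number $d$ of regressors, which may far exceed $\sqrt n$, so one expects a second-order bias of order $d/n$. We prove that the second-order error is nevertheless $o(n^{-1/2})$.

\subsection{Related literature}

Rates for the whole operator were obtained by \citet{Guillas} for truncation, and by \citet{CP} and \citet{Zhao} for Tikhonov regularization. \citet{MasRoche} found minimax prediction rates and showed that a ridge estimator attains them. \citet{Mas} proved a central limit theorem for predictions and showed that the truncated estimator of $\Psi$ admits none in norm. When $\Psi$ is diagonal in the eigenbasis of $C_0$, the roots are scalar autoregression coefficients \citep{ABR}.

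The closest work on spectra is that of \citet{Kostic}, who bound eigenvalue errors for self-adjoint Koopman operators by an operator-norm error. Under polynomial covariance decay their bounds are polynomially slower than $n^{-1/2}$. \citet{Wormell} studies the sampling uncertainty of the spectrum of a finite data-driven matrix. We know of no earlier minimax rate for the roots of a general, non-normal FAR(1) operator.

Several of our tools are borrowed. Undersmoothing for plug-in estimation is classical \citep{GM}. So is the use of the three-circles theorem to quantify analytic continuation \citep{Trefethen}. The self-improving resolvent bounds and the averaging argument in Section~\ref{sec:stoch} adapt techniques of random matrix theory \citep{EKY}. The absence of bias resembles the behavior of outliers of non-Hermitian random matrices \citep{Tao}. The lower bound combines the sensitivity of a perturbed Jordan block \citep{TE} with the partial-autocorrelation parametrization of a scalar autoregression \citep{BD}.

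\subsection{Organization}

Section~\ref{sec:model} defines the estimator and its standard error. Section~\ref{sec:theory} proves the rates and the limit distribution. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Model and estimators}\label{sec:model}

\subsection{The FAR(1) model}

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2([0,1])$. We observe $X_1,\dots,X_n$ from the stationary solution $X_t=\sum_{j\ge0}\Psi^j\varepsilon_{t-j}$ of \eqref{eq:far}. The innovations are i.i.d.\ with mean zero and covariance $\Sigma$. Write $(f\otimes g)x=\ip gx f$ and
\[
C=C_0=\E[X_t\otimes X_t],\qquad C_1=\E[X_{t+1}\otimes X_t]=\Psi C .
\]
For operators, $\|\cdot\|$ is the operator norm and $\spec$ is the spectrum. From $C=\Psi C\Psi^*+\Sigma$ we get
\begin{equation}\label{eq:stat}
\Sigma\le C,\qquad \Psi^jC\Psi^{*j}\le C\quad(j\ge0).
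\end{equation}

Roots may be complex. We therefore complexify $\mathcal H$ and extend $\ip\cdot\cdot$ \emph{bilinearly}, so that $\|x\|^2=\ip x{\bar x}$. An algebraically simple root $\mu$ has right and left eigenfunctions with
\[
\Psi r=\mu r,\qquad \Psi^*\ell=\mu\ell,\qquad \|r\|=1,\qquad \ip\ell r=1 .
\]
They are taken real when $\mu$ is real. The spectral projection of $\mu$ is $P=r\otimes\ell$. The series $\ip\ell{X_t}$ is a scalar autoregression with coefficient $\mu$ and innovations $e_t=\ip\ell{\varepsilon_t}$. Hence
\begin{equation}\label{eq:e}
\E|e_t|^2=(1-|\mu|^2)\|C^{1/2}\ell\|^2,\qquad \E e_t^2=(1-\mu^2)\ip\ell{C\ell}.
\end{equation}

\subsection{The estimator and its standard error}

With $\bar X$ the sample mean, put
\[
\wh C_0=\frac1n\sum_{t=1}^n(X_t-\bar X)\otimes(X_t-\bar X),\qquad
\wh C_1=\frac1{n-1}\sum_{t=1}^{n-1}(X_{t+1}-\bar X)\otimes(X_t-\bar X).
\]
The estimator is
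\begin{equation}\label{eq:est}
\wh\Psi=\wh C_1(\wh C_0+\wh\alpha I)^{-1},\qquad \wh\alpha=\tr(\wh C_0)/n ,
\end{equation}
with $\wh\Psi=0$ if $\wh C_0=0$. It is unchanged by shifting or rescaling the data. Its roots are eigenvalues of a matrix of order at most $n$.

Let $\wh\mu$ be a simple root of $\wh\Psi$ with spectral projection $\wh r\otimes\wh\ell$, and let $\wh w=(\wh C_0+\wh\alpha I)^{-1}\wh r$. For a complex number $c$ with $|c|=1$, the standard error $\wh s_c$ of $\re(c\wh\mu)$ is defined by
\begin{equation}\label{eq:se}
2n\,\wh s_c^{\,2}=(1-|\wh\mu|^2)\|\wh C_0^{1/2}\wh\ell\|^2\|\wh C_0^{1/2}\wh w\|^2
+\re\bigl\{c^2(1-\wh\mu^2)\ip{\wh\ell}{\wh C_0\wh\ell}\ip{\wh w}{\wh C_0\wh w}\bigr\}.
\end{equation}
This does not depend on the scaling of $\wh r$. For a real root and $c=1$ it reduces to $n\wh s_1^{\,2}=(1-\wh\mu^2)\ip{\wh\ell}{\wh C_0\wh\ell}\ip{\wh w}{\wh C_0\wh w}$.

\section{Theoretical properties}\label{sec:theory}

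After stating the assumptions, we show that modes are regular and deduce a bias bound. We then bound the second-order stochastic error and combine the two.

\subsection{Assumptions}

Fix $R\ge1$, $\theta\in(0,1)$, $a>1$, $\gamma>0$ and constants $K_p<\infty$. The estimator uses none of them.

\begin{assumption}[Stationarity and moments]\label{a1}
$\|\Psi\|_{\HS}\le R$ and $\|\Psi^j\|\le R\theta^j$ for all $j\ge0$. For all $p\ge2$ and $f\in\mathcal H$, $\|\ip{\varepsilon_t}f\|_{L^p}\le K_p\|\ip{\varepsilon_t}f\|_{L^2}$.
\end{assumption}

The first part holds, for some $R$ and $\theta$, for every Hilbert--Schmidt operator of spectral radius less than one. The second covers Gaussian and log-concave innovations. It does not require independent principal component scores.

\begin{assumption}[Covariance operator]\label{a2}
$C$ is injective, $\tr C=1$, and its eigenvalues satisfy $\lambda_k\le Rk^{-a}$.
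\end{assumption}

The condition $\tr C=1$ is only a choice of units.

\begin{assumption}[Simple root]\label{a3}
$\mu$ is an algebraically simple root at distance at least $2\gamma$ from the rest of $\spec\Psi$, which includes $0$.
\end{assumption}

Let $\Psi_\alpha=C_1(C+\alpha I)^{-1}$, so that $\Psi-\Psi_\alpha=\alpha\Psi(C+\alpha I)^{-1}$. Given any function $\omega$ on $(0,1]$ with $\omega(0+)=0$, let $\cP(\omega)$ be the class of processes satisfying Assumptions~\ref{a1} and~\ref{a2} and
\[
\|\Psi_\alpha-\Psi\|\le\omega(\alpha),\qquad 0<\alpha\le1 .
\]
\emph{Every process satisfying Assumptions~\ref{a1} and~\ref{a2} belongs to some $\cP(\omega)$}, because $\Psi$ is compact and $\alpha(C+\alpha I)^{-1}\to0$ strongly. The function $\omega$ serves only to make the statements uniform.

The source class $\cP_\beta$, $\beta>0$, consists of the processes satisfying the same two assumptions and $\Psi=FC^\beta$ with $\|F\|_{\HS}\le R$. It lies in $\cP(\omega)$ for $\omega(\alpha)=R\alpha^{\min(\beta,1)}$.

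Below, $K$ denotes a constant depending only on the class, on $\gamma$ and on fixed auxiliary parameters. All asymptotic statements are uniform over $\cP(\omega)$ and over roots satisfying Assumption~\ref{a3}. Unless stated otherwise,
\[
\alpha=1/n,\qquad D=C+\alpha I,\qquad N=\|D^{-1/2}r\|\ge2^{-1/2},\qquad \Gamma=\{z:|z-\mu|=\gamma\},
\]
and
\[
T=D^{-1/2}\Psi D^{1/2},\qquad A=D^{-1/2}\Psi_\alpha D^{1/2}=D^{-1/2}C_1D^{-1/2}.
\]
From \eqref{eq:stat},
\begin{equation}\label{eq:contr}
\|D^{-1/2}\Psi C^{1/2}\|\le1,\qquad \|A\|\le1,\qquad \|T^j\|\le R\quad(j\ge0),
\end{equation}
the last because $\Psi^jD\Psi^{*j}\le C+\alpha R^2I$. We also have
\begin{equation}\label{eq:small}
\alpha\|\Psi D^{-1/2}\|^2=\|(\Psi-\Psi_\alpha)\Psi^*\|\le R\,\omega(\alpha)=o(1).
\end{equation}

\subsection{Regularization bias}

Conjugation by $D^{1/2}$ can enlarge a norm by a factor of order $\sqrt n$. For resolvents, \eqref{eq:contr} reduces this factor to $n^{o(1)}$.

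\begin{lemma}[Resolvent bounds]\label{lem:res}
Let $\|S\|_{\HS}\le R$ and $\dist(z,\spec S)\ge\delta>0$.

(i) $\|(z-S)^{-1}\|$ is bounded by a constant depending only on $R$ and $\delta$.

(ii) If $\widetilde S=D^{-1/2}SD^{1/2}$ satisfies $\sup_j\|\widetilde S^j\|\le R$, then, uniformly in such $S$ and $z$,
\[
\log\|(z-\widetilde S)^{-1}\|\le\bigl\{\log_+(1/|z|)+o(1)\bigr\}\frac{\log n}{\log\log n}.
\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the eigenvalues of $S$, so that $\sum_j|\mu_j|^2\le R^2$. The function $\chi(\zeta)=\prod_j(1-\zeta\mu_j)e^{\zeta\mu_j}$ is entire, as is $\chi(\zeta)(I-\zeta S)^{-1}$. Carleman's inequalities \citep[Section~XI.6]{DS} state that
\begin{equation}\label{eq:carl}
|\chi(\zeta)|\le e^{R^2|\zeta|^2/2},\qquad \|\chi(\zeta)(I-\zeta S)^{-1}\|\le e^{(1+R^2|\zeta|^2)/2}.
\end{equation}
Since $0\in\spec S$, we have $|z|\ge\delta$. In $\chi(1/z)$, a factor with $|\mu_j/z|\le1/2$ has modulus at least $e^{-|\mu_j/z|^2}$. There are at most $4R^2/\delta^2$ other factors. They occur only if $|z|\le2R$, and each has modulus at least $\delta e^{-R/\delta}/(2R)$. Thus $|\chi(1/z)|$ is bounded below in terms of $R$ and $\delta$, which proves (i).

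For (ii), let $L=\log n$ and consider the entire function $\Phi(\zeta)=\chi(\zeta)(I-\zeta\widetilde S)^{-1}$. On $|\zeta|=1-1/L$, the Neumann series gives $\|\Phi\|\le KL$. On $|\zeta|=(L/\log L)^{1/2}$, we use \eqref{eq:carl} and $\|D^{1/2}\|\|D^{-1/2}\|\le(n+1)^{1/2}$ to get $\log\|\Phi\|\le(1/2+o(1))L$.

Apply Hadamard's three-circles theorem to the matrix elements of $\Phi$ at the radius $x=\max(1,1/|z|)$. The weight of the outer circle is $(2\log x+o(1))/\log L$. Hence, for $|\zeta|\le x$,
\[
\log\|\Phi(\zeta)\|\le\log(KL)+(\log x+o(1))L/\log L .
\]
Set $\zeta=1/z$ and divide by $z\chi(1/z)$.
\end{proof}

\begin{lemma}[Separated roots]\label{lem:sep}
(i) $\|\ell\|\le K$ and $\|C^{1/2}\ell\|\ge1/K$.

(ii) If $|z-\mu|\le\gamma$, $\ip\ell x=1$ and $y=(z-\Psi)x$, then $z-\mu=\ip\ell y$ and $\|x-r\|\le K\|y\|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:res}(i) the resolvent of $\Psi$ is bounded on $\Gamma$, so $1\le\|\ell\|=\|P\|\le K$. Fix $\alpha_0$ with $\omega(\alpha_0)\le\gamma\le|\mu|/2$. Since $\ell=\Psi^*\ell/\mu$, we have $\|\alpha_0(C+\alpha_0I)^{-1}\ell\|\le\|\ell\|/2$. Therefore
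\[
\|\ell\|/2\le\|C(C+\alpha_0I)^{-1}\ell\|\le\|C^{1/2}\ell\|/(2\sqrt{\alpha_0}),
\]
which proves (i). In (ii), the identity follows by pairing with $\ell$. The reduced resolvent $(z-\Psi)^{-1}(I-P)$ is analytic inside $\Gamma$, so it is bounded there by the maximum principle. It maps $y$ to $(I-P)x=x-r$.
\end{proof}

\begin{proposition}[Regularity of modes]\label{prop:N}
On $\cP(\omega)$, $N\le|\mu|^{-(1+o(1))\log n/\log\log n}$. On $\cP_\beta$, $N\le K(\log n)^\kappa$, with $\kappa$ as in \eqref{eq:ratebeta}.
\end{proposition}

\begin{proof}
The spectral projection of $T$ at $\mu$ is $(D^{-1/2}r)\otimes(D^{1/2}\ell)$. By Lemma~\ref{lem:sep}(i) its norm is at least $N/K$. Write it as the Cauchy integral of $(z-T)^{-1}$ over $|z-\mu|=\delta$, with $\delta\le\gamma$ fixed. By \eqref{eq:contr} and Lemma~\ref{lem:res}(ii),
\[
\log N\le\{-\log(|\mu|-\delta)+o(1)\}\log n/\log\log n .
\]
Since $\delta$ is arbitrary and $2\gamma\le|\mu|\le\theta$, the first claim follows.

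On $\cP_\beta$, let $\alpha',u>0$ and let $\Pi$ be the spectral projection of $C$ on $[0,u]$. Then $I\le C/u+\Pi$ and $\Psi\Pi\Psi^*\le R^2u^{2\beta}I$. With \eqref{eq:stat} this gives
\begin{equation}\label{eq:iter}
\Psi(C+\alpha'I)\Psi^*\le(1+\alpha'/u)\,(C+R^2\alpha'u^{2\beta}I).
\end{equation}
Put $q=1+2\beta$, $\alpha_{k+1}=R^24^{\beta k}\alpha_k^q$ and $N_k=\|(C+\alpha_kI)^{-1/2}r\|$. Apply \eqref{eq:iter} with $\alpha'=\alpha_k$ and $u=2^k\alpha_k$:
\[
|\mu|N_{k+1}=\|(C+\alpha_{k+1}I)^{-1/2}\Psi r\|\le(1+2^{-k})^{1/2}N_k .
\]
Hence $N_k\le e\,\alpha_0^{-1/2}|\mu|^{-k}$. Choose $\log(1/\alpha_0)=1+\sum_{j\ge0}q^{-j-1}\log(R^24^{\beta j})$, so that $\log(1/\alpha_k)\ge q^k$ for all $k$. For $k=\lceil\log\log n/\log q\rceil$ we then have $\alpha_k\le1/n$, and $N\le N_k\le K(\log n)^\kappa$.
\end{proof}

\begin{proposition}[Bias bound]\label{prop:bias}
(i) Fix $\delta>0$. For large $n$, no operator on the segment from $\Psi$ to $\Psi_\alpha$ has spectrum in $\{z:\dist(z,\spec\Psi)\ge\delta\}$, and $\|(z-A)^{-1}\|\le n^{o(1)}$ uniformly on this set.

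(ii) For large $n$, $\Psi_\alpha$ has exactly one eigenvalue $\mu_\alpha$ inside $\Gamma$, and it is simple. Its spectral projection can be written $r_\alpha\otimes\ell_\alpha$ with $\ip\ell{r_\alpha}=1$, and
\[
|\mu_\alpha-\mu|+\|r_\alpha-r\|=o(N/\sqrt n),\qquad \|D^{-1/2}(r_\alpha-r)\|=o(N),\qquad \|\ell_\alpha-\ell\|=o(1).
\]
\end{proposition}

\begin{proof}
On the set in (i) the resolvent of $\Psi$ is bounded by some $K$. Since $\|\Psi_\alpha-\Psi\|\to0$, the resolvents along the segment are eventually bounded by $2K$. In particular $\dist(z,\spec\Psi_\alpha)\ge1/(2K)$, and Lemma~\ref{lem:res}(ii) with $S=\Psi_\alpha$ proves (i).

Integration over $\Gamma$ shows that the spectral projection of $\Psi_\alpha$ is $P+o(1)$. It therefore has rank one and admits the stated normalization, with $\ell_\alpha=\ell+o(1)$. Next, $(\mu_\alpha-\Psi)r_\alpha=-\alpha\Psi D^{-1}r_\alpha$. By \eqref{eq:small} and Lemma~\ref{lem:sep},
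\[
|\mu_\alpha-\mu|+\|r_\alpha-r\|\le o(\sqrt\alpha)\,\|D^{-1/2}r_\alpha\|\le o(\sqrt\alpha)\,N+o(1)\|r_\alpha-r\| .
\]
Absorb the last term on the left. The remaining claim follows from $\|D^{-1/2}\|\le\sqrt n$.
\end{proof}

\subsection{Stochastic error}\label{sec:stoch}

Write $U\prec u_n$, or $U=O_\prec(u_n)$, if $(\E\|U\|^p)^{1/p}\le K_{p,\epsilon}n^\epsilon u_n$ for every $p\ge1$ and $\epsilon>0$, uniformly in any indices. Such bounds multiply, by H\"older's inequality. They survive sums of polylogarithmically many terms and maxima over polynomially many. A term is \emph{negligible} if it is $O_\prec(n^{-k})$ for every $k$. Put
\[
h=n^{1/(1+a)},\qquad J=\lceil\log^2n\rceil .
\]
Then $h^2/n$ is a negative power of $n$. Finitely many iterations therefore give the following rule, for $u_n\ge1$ and any $Y\ge0$ with $Y\prec n^K$:
\begin{equation}\label{eq:self}
Y\le O_\prec(u_n)+O_\prec(h^2/n)\,Y\quad\Longrightarrow\quad Y\prec u_n .
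\end{equation}

Define $Z_t=D^{-1/2}X_t$ and $\eta_{s,j}=D^{-1/2}\Psi^j\varepsilon_s$, so that $Z_t=\sum_{j\ge0}\eta_{t-j,j}$. Since $\|\eta_{s,j}\|\le\sqrt nR\theta^j\|\varepsilon_s\|$, the part of this series with $j>J$ is negligible.

\begin{lemma}[Moment bounds]\label{lem:mom}
We have $\varepsilon_t,X_t\prec1$ and $\eta_{s,j},Z_t\prec h$. For a deterministic vector $x$, a deterministic operator $M$ and each $p$,
\begin{align}
\|\ip{\eta_{s,j}}x\|_{L^p}&\le K\|x\| &&(j\ge0),\label{eq:lin}\\
\|\ip{\eta_{s,i}}{M\eta_{s,j}}\|_{L^p}&\le Kh\|M\| &&(i\ge0,\ j\ge1).\label{eq:quad}
\end{align}
The same bounds hold conditionally when $x$ and $M$ are independent of $\varepsilon_s$.
\end{lemma}

\begin{proof}
By \eqref{eq:stat}, the covariance of $\eta_{s,j}$ is at most $CD^{-1}\le I$. With Assumption~\ref{a1} this gives \eqref{eq:lin}. Minkowski's inequality applied to the squared coordinates gives $\varepsilon_t\prec1$ and
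\[
(\E\|\eta_{s,j}\|^p)^{2/p}\le K\tr(CD^{-1})\le K\sum_k\min(1,nRk^{-a})\le Kn^{1/a}\le Kh^2 .
\]
The bounds for $X_t$ and $Z_t$ follow by summation.

For $j\ge1$, the covariance of $\eta_{s,j}$ is at most $SS^*$, where $S=D^{-1/2}\Psi C^{1/2}$. Denote singular values by $\sigma_k$. Then $\sigma_{2k-1}(\Psi C^{1/2})\le\sigma_k(\Psi)\lambda_k^{1/2}\le Kk^{-(1+a)/2}$. With \eqref{eq:contr},
\[
\sum_k\sigma_k(S)\le\sum_k\min\bigl(1,K\sqrt n\,k^{-(1+a)/2}\bigr)\le Kh .
\]
Let $f_k$ be the left singular vectors of $S$. Then $\ip{\eta_{s,i}}{M\eta_{s,j}}=\sum_k\ip{\eta_{s,i}}{Mf_k}\ip{f_k}{\eta_{s,j}}$. By H\"older's inequality the $k$th term has $L^p$ norm at most $K\|M\|\sigma_k(S)$, which proves \eqref{eq:quad}.
\end{proof}

The trivial bound in \eqref{eq:quad} would be $h^2$. The gain comes from the Hilbert--Schmidt property of $\Psi$. Now set
\[
\wh A=D^{-1/2}\wh C_1D^{-1/2},\qquad \wh B=D^{-1/2}(\wh C_0+\wh\alpha I)D^{-1/2},
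\]
so that $\wh A\wh B^{-1}=D^{-1/2}\wh\Psi D^{1/2}$. Let $\bar Z$ be the mean of $Z_1,\dots,Z_n$, and let $\bar Z_+$ and $\bar Z_-$ be the means of the last and the first $n-1$ of them. Then
\begin{equation}\label{eq:AB}
\begin{split}
\wh A&=\frac1{n-1}\sum_{t<n}Z_{t+1}\otimes Z_t-\bar Z_+\otimes\bar Z-\bar Z\otimes\bar Z_-+\bar Z\otimes\bar Z,\\
\wh B&=\frac1n\sum_{t\le n}Z_t\otimes Z_t-\bar Z\otimes\bar Z+\tr(\wh C_0)\,\alpha D^{-1}.
\end{split}
\end{equation}

\begin{lemma}[Sample operator consistency]\label{lem:conc}
Each of $\bar Z$, $\bar Z_\pm$, $n^{-1}\sum_tZ_t\otimes Z_t-CD^{-1}$, $\wh A-A$ and $\wh B-I$ is $O_\prec(h/\sqrt n)$. Moreover $\tr\wh C_0-1\prec n^{-1/2}$.
\end{lemma}

\begin{proof}
Truncate the moving-average series at $j=J$, with negligible error, and split the times into residue classes modulo $J+2$. Within each class the summands are i.i.d. The Marcinkiewicz--Zygmund inequality in Hilbert space gives the claims for the means and the trace.

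For the operators we follow \citet{Rudelson}. Let $W_t\in\mathcal H\oplus\mathcal H$ be the truncation of $(Z_{t+1},Z_t)$, so that $\|\E W_t\otimes W_t\|\le2$. Let $U$ be the norm of $\sum(W_t\otimes W_t-\E W_t\otimes W_t)$, summed over one class. The noncommutative Khintchine inequality \citep{LP} states that, for self-adjoint $S_t$, independent random signs and the Schatten norm of order $p\ge2$,
\[
\E\Bigl\|\sum\pm S_t\Bigr\|_p^p\le K\Bigl\|\Bigl(\sum S_t^2\Bigr)^{1/2}\Bigr\|_p^p .
\]
Apply it after symmetrization, with $S_t=W_t\otimes W_t$. The operator $\sum S_t^2$ has rank at most $n$ and norm at most $\max_t\|W_t\|^2(U+2n)$. Hence
\[
\|U\|_{L^p}\le Kn^{3/(2p)}h\,(\|U\|_{L^p}+2n)^{1/2}.
\]
Since $p$ is arbitrary, $U\prec h^2+h\sqrt n\le2h\sqrt n$. Sum over the classes and use \eqref{eq:AB}.
\end{proof}

Let $\Omega$ be the event $\|\wh A-A\|+\|\wh B-I\|\le(h/\sqrt n)^{1/2}$. The indicator of its complement is negligible. For $z\in\Gamma$ and large $n$, define
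\[
G_0=(z-A)^{-1},\qquad G=(z\wh B-\wh A)^{-1}\ \text{on }\Omega,\qquad G=0\ \text{off }\Omega .
\]
By Proposition~\ref{prop:bias}(i) and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:G}
\|G\|+\|G_0\|\le n^{o(1)},\qquad G-G_0\prec h/\sqrt n .
\end{equation}

\begin{proposition}[Second-order error bound]\label{prop:key}
For every $\epsilon>0$, uniformly over $z\in\Gamma$ and deterministic unit vectors $v$,
\[
\E\Bigl\|\frac1n\sum_{s=2}^n\varepsilon_s\ip{Z_{s-1}}{(G-G_0)v}\Bigr\|^2\le K n^\epsilon\,\frac{h^2}{n^2}.
\]
\end{proposition}

\begin{proof}
Let $(\varepsilon_s')$ be an independent copy of the innovations, and put $\eta'_{s,j}=D^{-1/2}\Psi^j\varepsilon'_s$. A superscript $(s)$ means that $\varepsilon_s$ alone is replaced by $\varepsilon_s'$. In particular $G^{(s)}$ is independent of $\varepsilon_s$. Unless specified, $1-J\le s\le n$, $0\le j\le J$ and $1\le t,u\le n$.

The difference $Z_u-Z_u^{(s)}$ vanishes for $u<s$, equals $\eta_{s,u-s}-\eta'_{s,u-s}$ for $u\ge s$, and is negligible for $u>s+J$. Apply the identity
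\[
x\otimes y-x^{(s)}\otimes y^{(s)}=(x-x^{(s)})\otimes y^{(s)}+x\otimes(y-y^{(s)})
\]
to each tensor product in \eqref{eq:AB}, and note that $\tr\wh C_0-\tr\wh C_0^{(s)}\prec1/n$. This gives
\begin{equation}\label{eq:Delta}
\Delta_s:=(z\wh B-\wh A)-(z\wh B-\wh A)^{(s)}=\frac1n\sum_ic_i\,f_i\otimes g_i+O_\prec(1/n).
\end{equation}
There are $O(J)$ terms, the $c_i$ are bounded, and
\begin{itemize}
\item each \emph{left factor} $f_i$ is some $\eta_{s,j}$ or $\eta'_{s,j}$, some $Z_u$ \emph{with $u\ge s$}, or a sample mean;
\item each \emph{right factor} $g_i$ is some $\eta_{s,j}$ or $\eta'_{s,j}$, some $Z_u^{(s)}$, or a sample mean.
\end{itemize}
The restriction $u\ge s$ holds because, in the sums in \eqref{eq:AB}, the left time index is never smaller than the right one. All factors are $O_\prec(h)$, and the sample means are $O_\prec(1)$. On $\Omega\cap\Omega^{(s)}$, and hence up to negligible terms,
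\begin{equation}\label{eq:resid}
G-G^{(s)}=-G\Delta_sG^{(s)}=-G^{(s)}\Delta_sG .
\end{equation}

\emph{Step 1: if $g$ is any of $\eta_{s,j}$, $\eta'_{s,j}$, $Z_u$, $Z_u^{(s)}$ or a sample mean, then}
\begin{equation}\label{eq:s1}
\ip g{Gv}\prec1,\qquad \ip g{G^{(s)}v}\prec1 .
\end{equation}
Let $Y=\max_{s,j}|\ip{\eta_{s,j}}{Gv}|$. Since $G$ is independent of $\varepsilon_s'$, \eqref{eq:lin} gives $\ip{\eta'_{s,j}}{Gv}\prec1$. Expanding $Z_u$ and $Z_u^{(s)}$ in their series, we find $|\ip g{Gv}|\le(J+1)Y+O_\prec(1)$ for every listed $g$. By \eqref{eq:Delta} and the last form of \eqref{eq:resid},
\[
\ip{\eta_{s,j}}{Gv}=\ip{\eta_{s,j}}{G^{(s)}v}-\frac1n\sum_ic_i\ip{\eta_{s,j}}{G^{(s)}f_i}\ip{g_i}{Gv}+O_\prec(h/n).
\]
The first term is $O_\prec(1)$ by \eqref{eq:lin}, and $\ip{\eta_{s,j}}{G^{(s)}f_i}\prec h^2$. Hence $Y\le O_\prec(1)+O_\prec(h^2/n)Y$, and $Y\prec1$ by \eqref{eq:self}. This proves the first bound in \eqref{eq:s1}. The second follows by exchanging $\varepsilon_s$ and $\varepsilon'_s$.

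\emph{Step 2: $\ip{Z_t}{G\eta_{s,j}}\prec h$ whenever $j\ge1$.} For any $j\ge0$, the first form of \eqref{eq:resid} gives
\begin{equation}\label{eq:s2}
\ip{Z_t}{G\eta_{s,j}}=\ip{Z_t}{G^{(s)}\eta_{s,j}}-\frac1n\sum_ic_i\ip{Z_t}{Gf_i}\ip{g_i}{G^{(s)}\eta_{s,j}}+O_\prec(h^2/n).
\end{equation}
Let $j\ge1$. Then $\ip g{G^{(s)}\eta_{s,j}}\prec h$ in each of the following cases: for $g=Z_u^{(s)}$ or $\eta'_{s,i}$ by \eqref{eq:lin}; for $g=\eta_{s,i}$ by \eqref{eq:quad}; and for a sample mean by the Cauchy--Schwarz inequality. This covers every $g_i$ and, by linearity, $Z_t$. Since $\ip{Z_t}{Gf_i}\prec h^2\le n$, the claim follows.

\emph{Step 3: if $t<s$, then $\ip{Z_t}{Gf}\prec h$ for every left factor $f$ of $\Delta_s$.} Fix $t<n$ and let $Y=\max_{t<u\le n}|\ip{Z_t}{G\eta_{u,0}}|$. We claim that
\begin{equation}\label{eq:s3}
|\ip{Z_t}{Gf}|\le Y+O_\prec(h).
\end{equation}
For $f=\eta_{s,0}$ this is the definition of $Y$. For $\eta_{s,j}$ with $j\ge1$ it is Step~2. For $\eta'_{s,j}$ it follows from \eqref{eq:lin}, and for a sample mean from the Cauchy--Schwarz inequality. For $f=Z_u$ with $u\ge s>t$, write $Z_u=\eta_{u,0}+\sum_{j\ge1}\eta_{u-j,j}$ and use Step~2.

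Now take $j=0$ in \eqref{eq:s2}. Since $t<s$, both $Z_t$ and $G^{(s)}$ are independent of $\varepsilon_s$, so the first term is $O_\prec(h)$. Bound the sum using \eqref{eq:s3} and $\ip{g_i}{G^{(s)}\eta_{s,0}}\prec h^2$. We get $Y\le O_\prec(h)+O_\prec(h^2/n)Y$. Hence $Y\prec h$, and \eqref{eq:s3} gives the claim.

\emph{Step 4: averaging.} For $2\le s\le n$ put $\varphi_s=\ip{Z_{s-1}}{(G-G_0)v}$. Let $\E_s$ integrate out $\varepsilon_s$ only, and put $\psi_s=\E_s\varphi_s$. By Steps~1 and~3,
\[
\varphi_s-\varphi_s^{(s)}=-\frac1n\sum_ic_i\ip{Z_{s-1}}{Gf_i}\ip{g_i}{G^{(s)}v}+O_\prec(h/n)\prec h/n .
\]
Integrating over $\varepsilon_s'$ gives $\varphi_s-\psi_s\prec h/n$, so $n^{-1}\sum_s\varepsilon_s(\varphi_s-\psi_s)\prec h/n$. It remains to bound $\sum_s\varepsilon_s\psi_s$.

The variable $\psi_s$ does not involve $\varepsilon_s$, and the innovations are centered. For $s\ne u$, therefore,
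\[
\E\bigl[\ip{\varepsilon_s}{\varepsilon_u}\psi_s\bar\psi_u\bigr]
=\E\bigl[\ip{\varepsilon_s}{\varepsilon_u}(\psi_s-\E_u\psi_s)\overline{(\psi_u-\E_s\psi_u)}\bigr].
\]
Here $\varepsilon_s$ is independent of $\psi_s-\E_u\psi_s$, and $\E\|\varepsilon_s\|^2\le1$. Jensen's inequality gives $\E|\psi_s-\E_u\psi_s|^2\le\E|\varphi_s-\varphi_s^{(u)}|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:s4}
\E\Bigl\|\sum_s\varepsilon_s\psi_s\Bigr\|^2\le\E\sum_s|\varphi_s|^2+\sum_u\E\sum_s|\varphi_s-\varphi_s^{(u)}|^2 .
\end{equation}
Since $\sum_tZ_t\otimes Z_t\prec n$, \eqref{eq:G} gives $\sum_s|\varphi_s|^2\prec h^2$. Next,
\[
\varphi_s-\varphi_s^{(u)}=\ip{Z_{s-1}}{(G-G^{(u)})v}+\ip{Z_{s-1}-Z_{s-1}^{(u)}}{(G^{(u)}-G_0)v}.
\]
By \eqref{eq:Delta}--\eqref{eq:s1}, $(G-G^{(u)})v\prec h/n$. The squares of the first terms therefore sum over $s$ to $O_\prec(h^2/n)$.

The second term is negligible except for $J+1$ values of $s$. For those values, \eqref{eq:lin} and \eqref{eq:G} show that $\ip{\eta_{u,j}}{(G^{(u)}-G_0)v}$ and $\ip{\eta'_{u,j}}{(G-G_0)v}$ are $O_\prec(h/\sqrt n)$. Also $\ip{\eta'_{u,j}}{(G^{(u)}-G)v}\prec h^2/n\le h/\sqrt n$. Thus $\sum_s|\varphi_s-\varphi_s^{(u)}|^2\prec h^2/n$ for each $u$, and \eqref{eq:s4} is at most $Kn^\epsilon h^2$.
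\end{proof}

\subsection{Rate of convergence}

\begin{theorem}[Consistency of the spectrum]\label{thm:spec}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and fix $\delta>0$. With probability tending to one, uniformly on $\cP(\omega)$, the spectrum of $\wh\Psi$ lies in the $\delta$-neighborhood of $\spec\Psi$. Moreover, each component of this neighborhood not containing $0$ holds equally many roots of $\wh\Psi$ and of $\Psi$, counted with algebraic multiplicity.
\end{theorem}

\begin{proof}
The operators $\Psi_\alpha$ and $A$ are similar, as are $\wh\Psi$ and $\wh A\wh B^{-1}$. On $\Omega$, $\|\wh A\wh B^{-1}-A\|$ is at most a negative power of $n$. By Proposition~\ref{prop:bias}(i), the spectrum stays in the neighborhood along the segment from $\Psi$ to $\Psi_\alpha$ and along the segment from $A$ to $\wh A\wh B^{-1}$. The spectral projections of the components vary continuously along both segments, so their ranks are constant.
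\end{proof}

Under Assumption~\ref{a3}, on $\Omega$ and for large $n$, $\wh\Psi$ thus has a single root $\wh\mu$ inside $\Gamma$. Any fixed rule that isolates $\mu$ selects it. For example, if $\mu$ has strictly largest modulus, $\wh\mu$ is the root of $\wh\Psi$ of largest modulus.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let Assumptions~\ref{a1}--\ref{a3} hold. Uniformly on $\cP(\omega)$,
\begin{equation}\label{eq:expand}
\wh\mu-\mu=\frac1n\sum_{s=2}^ne_s\ip{X_{s-1}}{D^{-1}r}+o_P(N/\sqrt n),
\end{equation}
and $|\wh\mu-\mu|+\sin\angle(\wh r,r)=O_P(N/\sqrt n)$. Consequently
\[
|\wh\mu-\mu|+\sin\angle(\wh r,r)=
\begin{cases}
O_P\bigl(n^{-1/2}|\mu|^{-(1+o(1))\log n/\log\log n}\bigr)&\text{uniformly on }\cP(\omega),\\[2pt]
O_P\bigl(n^{-1/2}(\log n)^\kappa\bigr)&\text{uniformly on }\cP_\beta ,
\end{cases}
\]
for every $\omega$ and every $\beta>0$.
\end{theorem}

\begin{proof}
We work on $\Omega$. Let $v=D^{-1/2}r_\alpha$, so that $Av=\mu_\alpha v$. By Propositions~\ref{prop:N} and~\ref{prop:bias}, $\|v\|\le2N\le n^{o(1)}$. Let $\wh Q$ be the spectral projection of $\wh A\wh B^{-1}$ inside $\Gamma$. Since $G=\wh B^{-1}(z-\wh A\wh B^{-1})^{-1}$,
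\begin{equation}\label{eq:vhat}
\wh v:=\wh B^{-1}\wh Qv=v+\frac1{2\pi i}\oint_\Gamma(G-G_0)v\,dz=v+O_\prec(h/\sqrt n).
\end{equation}
We may take $\wh r=D^{1/2}\wh B\wh v$. Then $\wh r=r+o_P(1)$ and $\wh w=D^{-1/2}\wh v$. The equations $\wh\mu\wh r=\wh C_1\wh w$ and $\wh r=(\wh C_0+\wh\alpha I)\wh w$ give
\[
(\wh\mu-\Psi)\wh r=(\wh C_1-\Psi\wh C_0)\wh w-\wh\alpha\,\Psi D^{-1/2}\wh v .
\]
The last term is $o_P(N/\sqrt n)$ by \eqref{eq:small}.

For the first term put $y_t=\ip{Z_t-\bar Z}{\wh v}$, so that $y_t\prec h$ and $\sum_{t\le n}y_t=0$. Then
\[
\wh C_1\wh w=\frac1n\sum_{t<n}X_{t+1}y_t+O_\prec(h/n),\qquad
\wh C_0\wh w=\frac1n\sum_{t<n}X_ty_t+O_\prec(h/n).
\]
Since $n^{-1}\sum_s\varepsilon_s\prec n^{-1/2}$ and $\bar Z\prec h/\sqrt n$, it follows that
\[
(\wh C_1-\Psi\wh C_0)\wh w=\frac1n\sum_{s=2}^n\varepsilon_s\ip{Z_{s-1}}{\wh v}+O_\prec(h/n).
\]
Integrate Proposition~\ref{prop:key} over $\Gamma$, using \eqref{eq:vhat} and Minkowski's inequality. This shows that replacing $\wh v$ by $v$ costs $O_P(n^\epsilon h/n)$, which is $o_P(n^{-1/2})$ for small $\epsilon$.

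For deterministic $x$, orthogonality of martingale differences gives
\[
\E\Bigl\|\frac1n\sum_{s=2}^n\varepsilon_s\ip{Z_{s-1}}x\Bigr\|^2\le\frac{\|x\|^2}n .
\]
Apply this to $x=v-D^{-1/2}r$, whose norm is $o(N)$, and to $x=D^{-1/2}r$. We obtain
\[
(\wh\mu-\Psi)\wh r=\frac1n\sum_{s=2}^n\varepsilon_s\ip{X_{s-1}}{D^{-1}r}+o_P(N/\sqrt n)=O_P(N/\sqrt n).
\]
Divide by $\ip\ell{\wh r}=1+o_P(1)$, and apply Lemma~\ref{lem:sep}(ii) and Proposition~\ref{prop:N}.
\end{proof}

\subsection{Limit distribution}

\begin{theorem}[Studentized limit]\label{thm:clt}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $|c|=1$, with $c=1$ if $\mu$ is real. Then, uniformly on $\cP(\omega)$,
\[
\frac{\re\{c(\wh\mu-\mu)\}}{\wh s_c}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
It suffices to argue along an arbitrary sequence of processes and roots in the class. Let $x_t=\ip{X_t}{D^{-1}r}$ and
\begin{equation}\label{eq:V}
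V=\E\{\re(ce_1x_0)\}^2=\tfrac12\bigl\{\E|e_1|^2\,\E|x_0|^2+\re(c^2\,\E e_1^2\,\E x_0^2)\bigr\}.
\end{equation}

We first show that $V\ge N^2/K$, so that the remainder in \eqref{eq:expand} can be ignored. Let $\zeta$ be a scalar, real if $\mu$ is real, and put $f=\re(\zeta r)$. We claim that
\begin{equation}\label{eq:re}
\|D^{-1/2}f\|\ge|\zeta|N/K .
\end{equation}
This is trivial for real $\mu$. Otherwise $\bar\mu$ is another root, so $|\im\mu|\ge\gamma$. With $g=\im(\zeta r)$ we have $\Psi f=(\re\mu)f-(\im\mu)g$. Since $\|T\|\le R$, this gives $\gamma\|D^{-1/2}g\|\le(R+1)\|D^{-1/2}f\|$, and \eqref{eq:re} follows.

Now $\Psi f=\re(\mu\zeta r)$, and also $\Psi f=\Psi CD^{-1}f+\alpha\Psi D^{-1}f$. Apply \eqref{eq:re} with $\mu\zeta$ in place of $\zeta$, and then \eqref{eq:contr} and \eqref{eq:small}:
\[
|\zeta|N/K\le\|D^{-1/2}\Psi f\|\le\|C^{1/2}D^{-1}f\|+o(1)\,|\zeta|N .
\]
Conditioning on $e_1$ shows that $V=\E\|C^{1/2}D^{-1}\re(ce_1r)\|^2$. By \eqref{eq:e} and Lemma~\ref{lem:sep}(i), $\E|e_1|^2\ge1/K$. Hence $V\ge N^2/K$ for large $n$.

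The variables $\re(ce_sx_{s-1})/\sqrt{nV}$ are martingale differences. By Lemma~\ref{lem:conc} their conditional variances sum to $1+o_P(1)$. By Lemma~\ref{lem:mom} each of them is $O_\prec(n^{-1/2})$, so their fourth moments sum to $o(1)$. The martingale central limit theorem and \eqref{eq:expand} give $\sqrt{n/V}\,\re\{c(\wh\mu-\mu)\}\to\mathcal N(0,1)$.

It remains to show that $n\wh s_c^{\,2}=V+o_P(N^2)$. Scale $\wh r$ as in the proof of Theorem~\ref{thm:rate}. By \eqref{eq:vhat} and Proposition~\ref{prop:bias},
\[
\|D^{1/2}(\wh w-D^{-1}r)\|=o_P(N).
\]
By contour integration, $\wh Q=(D^{-1/2}\wh r)\otimes(D^{1/2}\wh\ell)$ differs from the spectral projection $v\otimes(D^{1/2}\ell_\alpha)$ of $A$ by $O_\prec(h/\sqrt n)$. Apply the transposes of both to $D^{1/2}\ell$. This gives $\ip\ell{\wh r}D^{1/2}\wh\ell=D^{1/2}\ell_\alpha+o_P(1)$, so $\|D^{1/2}(\wh\ell-\ell)\|=o_P(1)$. Finally, $\|D^{-1/2}(\wh C_0-C)D^{-1/2}\|=o_P(1)$ by Lemma~\ref{lem:conc}. Comparing \eqref{eq:se} with \eqref{eq:e} and \eqref{eq:V} completes the proof.
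\end{proof}

For a real root, $\wh\mu\pm1.96\,\wh s_1$ is therefore an asymptotic 95\% confidence interval. Its construction does not require knowing the rate of convergence.

\begin{remark}[The regular case]
As $n$ grows, $N$ increases to $\|C^{-1/2}r\|\in(0,\infty]$. If the limit is finite and $\mu$ is real, then $\sqrt n(\wh\mu-\mu)$ is asymptotically normal with variance $(1-\mu^2)\|C^{1/2}\ell\|^2\|C^{-1/2}r\|^2$. This is the least-squares variance from finite dimensions. It applies, for instance, under the condition $\|\Sigma^{-1/2}\Psi\|<\infty$ of \citet{MasRoche}.
\end{remark}

\begin{remark}[The need for a small $\alpha$]
Suppose $\Psi=\mu\,\phi\otimes\phi$ with $\|\phi\|=1$ and $C\phi=\lambda\phi$. The root of $\Psi_\alpha$ is then $\mu\lambda/(\lambda+\alpha)$. Even in this case the bias is of order $\alpha$, so it dominates the sampling error for the choices $\alpha\gg n^{-1/2}$ that \citet{Zhao} derives for the whole operator.
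\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

We now show that the factors multiplying $n^{-1/2}$ in Theorem~\ref{thm:rate} cannot be avoided. The least favorable processes store their recent past in directions of rapidly decreasing variance. A feedback from the last of these directions is too weak to detect, yet it moves the root.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\beta>0$ and a complex number $\mu_0$ with $0<|\mu_0|<\theta$. Suppose that $\gamma$ is small enough and $R$ is large enough, depending on $\mu_0,\theta,a,\beta$, and that the constants $K_p$ admit Gaussian innovations. Consider either of the following cases.

(a) The class is $\cP_\beta$ and $\varrho_n=n^{-1/2}(\log n)^\kappa/K$, with $\kappa$ evaluated at $\mu_0$.

(b) The class is $\cP(\omega)$, where $\omega(\alpha)\ge R\{\log(e/\alpha)\}^{-1/2}$ on $(0,1]$, and
\[
\varrho_n=n^{-1/2}|\mu_0|^{-(1+o(1))\log n/\log\log n}.
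\]
For a suitable $K$ or $o(1)$ term and all large $n$, the class contains two Gaussian processes with the following properties. Both have $\lambda_k\asymp k^{-a}$. Each has a root of largest modulus that lies within $n^{-1/3}$ of $\mu_0$ and satisfies Assumption~\ref{a3}. Every estimator of that root errs by at least $\varrho_n$ with probability at least $1/4$ under one of the two processes. The same holds for the mode, with the loss $\sin\angle$.
\end{theorem}

\begin{proof}
Suppose first that $\mu=\mu_0$ is real, and put $b=(1-\mu^2)^{1/2}$.

\emph{Construction.} Let $2\le m=o(\log n)$, and let $g_t$ be i.i.d.\ standard normal. For $\delta\in\{0,\delta_n\}$, where $\delta_n=1/(2\sqrt n)$, define $\xi_t=(\xi_{t,0},\dots,\xi_{t,m})$ by
\begin{gather*}
u_{t+1}=\delta\,\xi_{t,m}+(1-\delta^2)^{1/2}g_{t+1},\\
\xi_{t+1,0}=\mu\,\xi_{t,0}+b\,u_{t+1},\qquad
\xi_{t+1,1}=b\,\xi_{t,0}-\mu\,u_{t+1},\qquad
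\xi_{t+1,k+1}=\xi_{t,k}\quad(1\le k<m).
\end{gather*}
This is a vector autoregression. Call its matrix $M_\delta$. If $\xi_t$ is standard normal, so is $(\xi_{t,0},\dots,\xi_{t,m-1},u_{t+1})$, and hence so is $\xi_{t+1}$. Thus $\mathcal N(0,I)$ is stationary for both values of $\delta$.

Given variances $1=\nu_0\ge\nu_1\ge\dots\ge\nu_m>0$, let the first $m+1$ coordinates of $X_t$ in an orthonormal basis be $\sqrt{\nu_k}\,\xi_{t,k}$. Let the other coordinates be independent Gaussian white noises with variances $k^{-a}$, $k\ge1$. Then $C$ is the same diagonal operator for both values of $\delta$. The nonzero entries of $\Psi$ are $\Psi_{ik}=(M_\delta)_{ik}\sqrt{\nu_i/\nu_k}$.

The $\nu_k$ chosen below decay at least geometrically. Therefore $\lambda_k\asymp k^{-a}$ and $1\le\tr C\le K$. Rescaling to $\tr C=1$ leaves $\Psi$ unchanged and affects only constants.

\emph{Indistinguishability.} The sample is a function of $\xi_1$, of $u_2,\dots,u_n$ and of the white noises, and this function does not depend on $\delta$. The law of $\xi_1$ does not depend on $\delta$ either. By the chain rule, the Kullback--Leibler divergence of the sample under $\delta_n$ from the sample under $0$ is at most $-\frac n2\log(1-\delta_n^2)\le\frac14$.

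\emph{Separation.} The matrix $M_\delta-M_0$ has one nonzero column, the last, equal to $\delta(b,-\mu,0,\dots,0)^\top$. Also $\det(z-M_0)=z^m(z-\mu)$. The solution of $(z-M_0)x=(b,-\mu,0,\dots,0)^\top$ is
\[
x_0=\frac b{z-\mu},\qquad x_k=\frac{1-\mu z}{z^k(z-\mu)}\quad(1\le k\le m).
\]
The determinant formula for a rank-one update gives
\[
\det(z-M_\delta)=z^m(z-\mu)-\delta(1-\mu z).
\]
Since $m=o(\log n)$, Rouch\'e's theorem on small fixed circles around $0$ and $\mu$ shows that $m$ eigenvalues of $M_{\delta_n}$ tend to $0$ and one, $\mu'$, tends to $\mu$. The characteristic equation then gives $|\mu'-\mu|=n^{-1/2+o(1)}$. Hence $(\mu'/\mu)^m\to1$, and
\begin{equation}\label{eq:shift}
|\mu'-\mu|\sim b^2\delta_n|\mu|^{-m}.
\end{equation}

For $z\in\{\mu,\mu'\}$, the corresponding mode is proportional to the vector with coordinate $1$ at $k=0$ and coordinates $\sqrt{\nu_k}(1-\mu z)/(bz^k)$ at $1\le k\le m$. For the choices below, these vectors have bounded norm and $\nu_1\ge1/2$. Comparing their coordinates $0$ and $1$ shows that the sine of the angle between them is at least $|\mu'-\mu|/K$.

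\emph{Case (a).} Put $q=1+2\beta$ and $\nu_{k+1}=2^{-k-1}\nu_k^q$. Then $\log(1/\nu_k)\asymp q^k$ for $k\ge1$. Let $m$ be the largest integer with $\nu_m^q\ge\delta_n^2$. Then $q^m\asymp\log n$, so $|\mu|^{-m}\asymp(\log n)^\kappa$. For both values of $\delta$,
\[
\|\Psi\|_{\HS}^2\le\|\Psi C^{-\beta}\|_{\HS}^2\le1+\sum_{k<m}\frac{\nu_{k+1}}{\nu_k^q}+\frac{\delta_n^2}{\nu_m^q}\le3 ,
\]
so the source condition holds.

\emph{Case (b).} Put $L=\log n$ and $\nu_k=L^{-(k-1)}$ for $k\ge1$. Let $m$ be the largest integer with $\nu_m\ge L\delta_n^2$, so that $m\sim L/\log L$. The columns of $\Psi$ are orthogonal. Column $0$ has norm $1$, and columns $1,\dots,m$ have norm at most $L^{-1/2}$. Hence $\|\Psi\|_{\HS}^2\le2$. Since $\nu_m\ge1/n$, we have for all $\alpha\in(0,1]$
\[
\|\Psi_\alpha-\Psi\|\le K\max\bigl\{\alpha,\ L^{-1/2}\min(1,n\alpha)\bigr\}\le K\{\log(e/\alpha)\}^{-1/2}.
\]
For the last step, use $\log(e/\alpha)\le3L$ when $\alpha\ge n^{-2}$, and $n\alpha\le\sqrt\alpha$ otherwise.

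In both cases $\|\Psi\|_{\HS}$ is bounded and $\spec\Psi$ stays at a fixed distance inside the circle $|z|=\theta$. Lemma~\ref{lem:res}(i) and Cauchy's formula give $\|\Psi^j\|\le K\theta^j$. Both processes therefore belong to the class when $R$ is large, and their leading roots satisfy Assumption~\ref{a3} when $\gamma$ is small.

\emph{Nonreal roots.} If $\mu_0=|\mu_0|e^{i\phi}$ is not real, take two independent copies $\xi_t$ and $\xi'_t$ built with $\mu=|\mu_0|$. Replace $\xi_t$ by the real and imaginary parts of $e^{i\phi t}(\xi_t+i\xi'_t)$. Circular Gaussian noise is rotation invariant, so this is again a stationary autoregression with identity covariance. Its eigenvalues are $e^{\pm i\phi}$ times those of $M_\delta$. The separations of roots and of modes are unchanged. Squared Hilbert--Schmidt norms and the divergence are doubled.

\emph{Conclusion.} In all cases the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Hence any estimator errs by at least half the separation, with probability at least $1/4$, under one of the two processes. By \eqref{eq:shift} and the choice of $m$, half the separation is at least $\varrho_n$.
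\end{proof}

\begin{remark}[The operator remains ill-posed]
In case (b), $\nu_m<L^2\delta_n^2$, so the two operators differ by more than $1/\log n$ in operator norm. On this class no estimator of $\Psi$ converges faster than $1/\log n$, although the roots and modes of \eqref{eq:est} converge at the rate $n^{-1/2+o(1)}$.
\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

Theorems~\ref{thm:rate} and~\ref{thm:lower} determine the minimax rates for the roots and modes of a FAR(1) process. One estimator attains them on all the classes considered, and Theorem~\ref{thm:clt} supplies its sampling distribution.

\subsection{Limitations}

We assume fully observed curves and i.i.d.\ innovations with moments of all orders. The rates and the limit law concern simple roots that stay away from $0$ and from the unit circle. For multiple roots we prove only Theorem~\ref{thm:spec}. Without a source condition, the $o(1)$ term in the exponent of the minimax rate is not identified.

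The results are asymptotic, and we report no numerical study. The approximations may be slow when $a$ is close to $1$ or $|\mu|$ is small. Finally, the choice $\wh\alpha=\tr(\wh C_0)/n$ is meant for roots and modes. Forecasting generally calls for a larger value.

\subsection{Directions for future research}

The companion operator of a FAR($p$) process is not Hilbert--Schmidt, so an extension to higher orders needs substitutes for Lemma~\ref{lem:res} and for \eqref{eq:quad}. Roots near the unit circle and curves observed with noise are also left open.

\subsection{Concluding remark}

How much to regularize a functional autoregression depends on what is to be learned from it. For its persistence and its cycles, the optimal rate and valid confidence intervals come from a regularization parameter fixed by the total variance and the sample size alone.

\begin{thebibliography}{99}

\bibitem[\'Alvarez-Li\'ebana et al.(2017)]{ABR}
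\'Alvarez-Li\'ebana, J., Bosq, D. and Ruiz-Medina, M.~D. (2017). Asymptotic properties of a componentwise ARH(1) plug-in predictor. \emph{J. Multivariate Anal.} 155, 12--34.

\bibitem[Aue et al.(2015)]{Aue}
Aue, A., Norinho, D.~D. and H\"ormann, S. (2015). On the prediction of stationary functional time series. \emph{J. Amer. Statist. Assoc.} 110, 378--392.

\bibitem[Bosq(2000)]{Bosq}
Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

\bibitem[Brockwell and Davis(1991)]{BD}
Brockwell, P.~J. and Davis, R.~A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.

\bibitem[Caponera and Panaretos(2022)]{CP}
Caponera, A. and Panaretos, V.~M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. \emph{Statist. Probab. Lett.}; arXiv:2202.09287.

\bibitem[Dunford and Schwartz(1963)]{DS}
Dunford, N. and Schwartz, J.~T. (1963). \emph{Linear Operators, Part II}. Interscience.

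\bibitem[Erd\H{o}s et al.(2013)]{EKY}
Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

\bibitem[Goldstein and Messer(1992)]{GM}
Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20, 1306--1328.

\bibitem[Guillas(2001)]{Guillas}
Guillas, S. (2001). Rates of convergence of autocorrelation estimates for autoregressive Hilbertian processes. \emph{Statist. Probab. Lett.} 55, 281--291.

\bibitem[Kostic et al.(2023)]{Kostic}
Kostic, V., Lounici, K., Novelli, P. and Pontil, M. (2023). Sharp spectral rates for Koopman operator learning. \emph{Advances in Neural Information Processing Systems} 36; arXiv:2302.02004.

\bibitem[Lust-Piquard(1986)]{LP}
Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris S\'er. I} 303, 289--292.

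\bibitem[Mas(2007)]{Mas}
Mas, A. (2007). Weak convergence in the functional autoregressive model. \emph{J. Multivariate Anal.} 98, 1231--1261.

\bibitem[Mas and Roche(2026)]{MasRoche}
Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

\bibitem[Rudelson(1999)]{Rudelson}
Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 60--72.

\bibitem[Tao(2013)]{Tao}
Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields} 155, 231--263.

\bibitem[Trefethen(2020)]{Trefethen}
Trefethen, L.~N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.} 60, 901--915.

\bibitem[Trefethen and Embree(2005)]{TE}
Trefethen, L.~N. and Embree, M. (2005). \emph{Spectra and Pseudospectra}. Princeton University Press.

\bibitem[Wormell(2026)]{Wormell}
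Wormell, C. (2026). Sampling pseudospectrum for data-driven matrices. arXiv:2605.15234.

\bibitem[Zhao(2026)]{Zhao}
Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.

\end{thebibliography}
\end{document}
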